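# Certifying local optimality in the bilevel matroid problem with n log log n independence queries

Claude

*Autonomous unpublished manuscript*

**Abstract** In the bilevel matroid problem a leader pays for raising the weights of a follower, who then selects a maximum-weight base. Fanghänel showed that local optimistic solutions can be recognized with $\mathcal O(n^2)$ queries to an independence oracle, and binary search reduces this to $\mathcal O(n\log n)$. We ask how many queries are needed to certify local optimality. We give a deterministic test with at most $n\log_2\log_2 n+8n$ queries. For every raised element of a local solution it returns an independent set which shows that the follower can do without this element. Every test that returns such sets, even a randomized one, needs $(1-o(1))\,n\log_2\log_2 n$ queries on some graphic matroid. The lower bound does not cover tests that only answer yes or no. Our algorithm also finds all coloops of an arbitrary matroid within the same number of queries.

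**Keywords** Bilevel programming · Matroids · Local optimality · Oracle complexity

## 1 Introduction

A bilevel program couples two optimization problems. The leader fixes a parameter, the follower solves a problem that depends on it, and the leader's payoff depends on both decisions (Dempe 2002). Such programs are nonconvex, so one often has to settle for local solutions. Even recognizing these is NP-hard in the linear case (Vicente et al. 1994).

Fanghänel (2011) found a class in which recognition is easy. Here the follower chooses a maximum-weight base of a matroid on $n$ elements, and the leader may raise the follower's weights at a linear cost. The pessimistic case is decided by two runs of the Greedy Algorithm. In the optimistic case the test computes the cheapest increase $\bar x^I$ that makes a certain base $I$ optimal, and compares it with the given point. This takes $\mathcal O(n^2)$ independence queries.

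The binary search of Chakrabarty et al. (2019) and Nguyễn (2019) brings this down to $\mathcal O(n\log n)$ queries. A counting argument shows that $\bar x^I$ cannot be computed with fewer (Sect. 5.1). Related tasks meet the same barrier. Aprile and Ronco (2026) obtained subquadratic algorithms for the connected components of a matroid, but finding the components takes $\Omega(n\log n)$ independence queries; see also Chakrabarty and Liao (2024). It is therefore natural to ask whether local optimality can be certified more cheaply than $\bar x^I$ can be computed, and what the true cost is.

We show that the cost is
$$(1+o(1))\,n\log\log n$$
queries, where $\log$ is the binary logarithm. The lower bound concerns certifying tests in the sense of McConnell et al. (2011), which support a positive answer by witnesses. The test of Fanghänel is of this kind. If the witnesses are optimal bases of the follower, as they are there, our bounds differ by only $\mathcal O(n)$. The algorithm rests on finding the coloops of a matroid, a basic task for which we know of no earlier bound below $\mathcal O(n\log n)$.

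Section 2 states the problem, and Sect. 3 reduces local optimality to a question about coloops. The algorithm is given in Sect. 4 and the lower bounds in Sect. 5. For these we use graphs made of disjoint cycles whose lengths follow the harmonic sequence, together with the container method of Kleitman and Winston (1982).

## 2 Mathematical formulation of the problem

Let $\mathcal M=(E,\mathcal I)$ be a matroid with $|E|=n\ge2$. For standard notions we refer to Schrijver (2003). A *coloop* is an element that belongs to every base. We write $I+q$ and $I-e$ for $I\cup\{q\}$ and $I\setminus\{e\}$, and $\chi_S$ for the incidence vector of a set $S$.

The data are the leader's weights $w^L\in\mathbb R^E$, positive weights $w^F$ of the follower, and positive costs $c$. For a decision $x\ge\mathbf 0$ of the leader put
$$u=w^F+x,\qquad T=\{e\in E:x_e>0\}.$$
We call the elements of $T$ *raised*. Let $\Psi(x)$ be the set of bases of maximum $u$-weight, and let $\Psi_o(x)$ consist of those members of $\Psi(x)$ that maximize $w^L$. A *local optimistic solution* is a local maximizer over $x\ge\mathbf 0$ of
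$$\phi_o(x)=\max_{I\in\Psi(x)}w^L(I)-c^\top x .$$

For a base $I$ let $A(I)$ be the set of pairs $(e,q)$ with $e\in I$, $q\notin I$ and $I-e+q\in\mathcal I$. We use the following results.

**Theorem 1** (Fanghänel 2011, Corollary 3 and Theorem 4)

1. *For each base $I$, the region of stability $R(I)=\{x\ge\mathbf 0:I\in\Psi(x)\}$ has a least element $\bar x^I$. It vanishes outside $I$, and*
$$\bar x^I_e=\max\bigl(\{0\}\cup\{w^F_q-w^F_e:(e,q)\in A(I)\}\bigr)\quad\text{for }e\in I.$$
2. *A point $x\ge\mathbf 0$ is a local optimistic solution if and only if $x=\bar x^I$ for all $I\in\Psi_o(x)$.*

An algorithm knows $E$, $w^L$, $w^F$, $c$ and $x$. It learns about $\mathcal M$ only through *queries*, each of which asks whether a given set is independent.

**Definition 1** A *witness* for $e\in E$ is an independent set $W\subseteq\{f\in E-e:u_f\ge u_e\}$ such that $W+e$ is dependent.

A witness shows that the follower can replace $e$ at no loss. We will see that every raised element of a local optimistic solution has one.

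**Definition 2** An algorithm that decides whether $x$ is a local optimistic solution is a *certifying test* if, with every positive answer, it returns a witness for each $e\in T$. It is *strongly certifying* if it instead returns, for each $e\in T$, a base in $\Psi(x)$ that avoids $e$.

Algorithm 4 of Fanghänel (2011) is strongly certifying. Indeed, a pair $(e,q)$ that attains the maximum in the formula for $\bar x^I_e=x_e>0$ yields the base $I-e+q\in\Psi(x)$.

## 3 The solution sets and their coloops

Partition $E$ into the classes $E_1,\dots,E_p$ of equal $u$-weight, in order of decreasing weight, and put $A_i=E_1\cup\dots\cup E_i$ with $A_0=\emptyset$. A set $I$ lies in $\Psi(x)$ if and only if $I\cap A_i$ is a base of $\mathcal M|A_i$ for every $i$. Equivalently, $\Psi(x)$ is the set of bases of
$$\mathcal M(x)=\mathcal M_1\oplus\dots\oplus\mathcal M_p,\qquad \mathcal M_i=(\mathcal M|A_i)/A_{i-1}$$
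(Fujishige 2005; Fanghänel 2011, Theorem 2). Once some $B\in\Psi(x)$ is known, a query to $\mathcal M_i$ costs one query to $\mathcal M$, because $J\subseteq E_i$ is independent in $\mathcal M_i$ exactly if $J\cup(B\cap A_{i-1})\in\mathcal I$.

**Lemma 1** *An element $e\in E_i$ has a witness if and only if it is not a coloop of $\mathcal M(x)$. If $I\in\Psi(x)$ avoids $e$, then $I\cap A_i$ is a witness.*

*Proof* The set $I\cap A_i$ is independent and spans $A_i$, which gives the second statement. Conversely, if $e$ has a witness, then $A_i-e$ spans $e$. The Greedy Algorithm then rejects $e$ when it treats $e$ last within $E_i$. □

Thus a strongly certifying test becomes a certifying one without further queries.

**Lemma 2** *Let $I\in\Psi(x)$. Then $x=\bar x^I$ if and only if $T\subseteq I$ and no element of $T$ is a coloop of $\mathcal M(x)$.*

*Proof* Let $x=\bar x^I$. Then $T\subseteq I$, and for each $e\in T$ there is a pair $(e,q)\in A(I)$ with $u_q=u_e$. Hence $I-e+q\in\Psi(x)$, and $e$ is not a coloop of $\mathcal M(x)$.

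Conversely, let $e\in T\subseteq I$. Since $e$ is not a coloop, there is some $q\notin I$ with $I-e+q\in\Psi(x)$. Then $u_q=u_e$ and $x_q=0$, so $x_e=w^F_q-w^F_e\le\bar x^I_e$. This proves $x\le\bar x^I$, and $x\in R(I)$ gives equality. □

We can now restate Theorem 1 without the points $\bar x^I$. Order $E$ by decreasing $u$. Break ties by decreasing $w^L$, and break the remaining ties by putting the raised elements last. Let $B$ be the base that the Greedy Algorithm finds for this order.

**Theorem 2** *The point $x$ is a local optimistic solution if and only if $T\subseteq B$ and no element of $T$ is a coloop of $\mathcal M(x)$.*

*Proof* For all small $\epsilon>0$, the base $B$ has maximum weight with respect to $u+\epsilon w^L-\epsilon^2\chi_T$. Hence it belongs to $\Psi_o(x)$ and minimizes $|I\cap T|$ over $I\in\Psi_o(x)$. So $T\subseteq B$ holds if and only if $T\subseteq I$ for all $I\in\Psi_o(x)$. Now apply Theorem 1 and Lemma 2. □

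**Remarks**

1. With a rank oracle the condition of Theorem 2 is trivially checked with $\mathcal O(n)$ calls. The difficulty is specific to independence queries.
2. Witnesses are the simplest proofs that the oracle can supply. Let all weights $u_f$ be equal, and suppose that a collection of answers with a single dependent set $D$ implies that $e$ is not a coloop. Then $D-e$ is empty or lies in a set declared independent. Otherwise the matroid whose only circuit is $D-e$ would agree with all answers and have $e$ as a coloop. Thus $D-e$ is a witness.

## 4 The optimality test

### 4.1 Finding coloops

In this subsection $\mathcal N$ is an arbitrary matroid with a known base $B$. Let $K$ be the set of elements outside $B$, and let $T\subseteq B$ be the set to be examined. Put
$$s=|T|,\qquad k=|K|,\qquad m=\max\{2,\min\{s,k\}\},\qquad j=\lceil\log\log m\rceil,\qquad d=2^j .$$
Then $d\ge\lceil\log m\rceil$. For $S\subseteq B$ and $Y\subseteq K$ we write
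$$B(S,Y)=(B\setminus S)\cup Y .$$

A binary search spends about $\log s$ queries to find one base that avoids one element. We exchange many elements at once and never learn which of them replaces which. The next lemma does this by the group testing method of Hwang (1972).

**Lemma 3** *Let $B(S,Y)$ be independent and $|S|\le d|Y|$. Then a set $X\subseteq S$ for which $B(X,Y)$ is a base can be found with at most $(j+2)|Y|$ queries. It satisfies $|X|=|Y|$.*

*Proof* We extend $B(S,Y)$ greedily by elements of $S$, and let $X$ be the set of rejected elements. Since $B\cup Y$ is spanning, the result $B(X,Y)$ is a base, and so $|X|=|Y|$.

To save queries, cut $S$ into at most $|Y|$ blocks of at most $d$ elements. Within a block, ask whether all its unprocessed elements can be added. If so, add them. If not, a binary search with at most $j$ queries finds the shortest prefix that creates a dependent set. Add this prefix without its last element, reject that element, and continue with the rest of the block.

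Each rejected element costs at most $j+1$ queries, and each block costs at most one more. □

If $|S|$ is much larger than $|Y|$, this is too expensive. In that case it is cheap to halve $S$ and to thin out $Y$ for each half.

**Algorithm 1** (Cover$(S,Y)$, for $\emptyset\ne S\subseteq B$ and $Y\subseteq K$)

1. *With $|Y|$ queries, find greedily a maximal set $Y'\subseteq Y$ such that $B(S,Y')$ is independent.*
2. *If $Y'=\emptyset$, mark all elements of $S$ as coloops and return.*
3. *If $|S|>d|Y'|$, split $S$ into sets $S_1,S_2$ whose sizes differ by at most one. Call Cover$(S_1,Y')$ and Cover$(S_2,Y')$, and return.*
4. *Find a base $B(X,Y')$ with $X\subseteq S$ by Lemma 3, and record it for all elements of $X$. If $X\ne S$, call Cover$(S\setminus X,Y')$.*

**Theorem 3** *With at most $k+s(\log\log m+7)$ queries one can find the coloops of $\mathcal N$ in $T$ and, for every other element of $T$, a base that avoids it.*

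*Proof* No query is needed if $s=0$ or $k=0$. Otherwise, partition $T$ into $\lceil s/k\rceil$ nonempty groups of at most $m$ elements, and call Cover$(S,K)$ for each group $S$.

We claim that $B(S,Y)$ spans $K$ in every call. This is clear for the initial calls. By the maximality of $Y'$, the set $B(S,Y')$ spans $B(S,Y)$ and hence $K$. Replacing $S$ by a subset only enlarges $B(S,Y')$, so the claim passes to the recursive calls.

Consequently, in Step 2 the set $B\setminus S$ spans all elements outside $S$. The complement of $S$ thus has rank $|B|-|S|$, and every base contains $S$. In Step 4 the recorded base avoids $X$, and $X\ne\emptyset$. Every recursive call receives a proper subset of $S$. Hence the algorithm terminates and treats each element of $T$ correctly.

We count the queries in three groups.

(a) Step 1 of the initial calls takes $k\lceil s/k\rceil\le k+s$ queries.

(b) An execution of Step 4, together with Step 1 of the call it makes, takes at most $(j+3)|X|$ queries. The sets $X$ are pairwise disjoint subsets of $T$, so the total is at most $(j+3)s$.

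(c) After an execution of Step 3, the two executions of Step 1 take $2|Y'|<2|S|/d$ queries. Charge $2/d$ to each element of $S$. An element takes part in at most $\lceil\log m\rceil\le d$ splits, so the total is at most $2s$.

The sum is at most $k+(j+6)s$. □

Taking $T=B$, where $B$ is found with $n$ queries, we obtain the following.

**Corollary 1** *In a matroid on $n\ge 2$ elements, at most $n\log\log n+8n$ queries suffice to find all coloops, together with a family of bases whose intersection is the set of coloops.*

### 4.2 Local optimistic solutions

We return to the bilevel problem. Now $s$ is the number of raised elements, $k$ is $n$ minus the rank of $\mathcal M$, and $m=\max\{2,\min\{s,k\}\}$.

**Algorithm 2** (Certifying test for the optimistic case)

1. *Compute the base $B$ of Theorem 2. If $T\not\subseteq B$, answer no and stop.*
2. *For $i=1,\dots,p$, apply Theorem 3 to $\mathcal M_i$, its base $B\cap E_i$ and the set $T\cap E_i$. If a coloop is found, answer no and stop.*
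3. *Answer yes. For $e\in T\cap E_i$ return $(B\setminus E_i)\cup B_e$, where $B_e$ is the base of $\mathcal M_i$ recorded for $e$.*

**Theorem 4** *Algorithm 2 is a deterministic, strongly certifying test. It makes at most $n+k+s(\log\log m+7)$ queries, and never more than $n\log\log n+8n$.*

*Proof* Correctness follows from Theorems 2 and 3 and the direct sum decomposition of $\mathcal M(x)$. Step 1 takes $n$ queries. The parameters $s_i,k_i$ of the matroids $\mathcal M_i$ add up to $s,k$, which gives the first bound. If Step 2 is reached, then $s+k\le n$, which gives the second. □

**Remarks**

1. By Lemma 2, the same method decides for a given base $I$ whether $x=\bar x^I$.
2. The recorded bases can be stored as the pairs $(X,Y')$, in total space $\mathcal O(n)$. Each element takes part in at most $d$ splits, and $|S|\le d|X|$ in Step 4 of Algorithm 1. So the work besides the queries is $\mathcal O(n\log n)$. If forming and answering a query takes time $\gamma$, the test runs in time $\mathcal O(\gamma n\log\log n+n\log n)$.

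### 4.3 An example

**Example 1** Consider a graph with the two cycles $\{a,1\}$ and $\{b,2,3,4,5\}$, joined by the bridge $6$. Put $V=\{1,\dots,6\}$. Let $w^F=1$ on $V$, $w^F_a=w^F_b=2$, and $w^L=x=\chi_V$. All elements have $u$-weight $2$, and $B=T=V$. Here $k=2$ and $d=1$, and we use the groups $\{1,2\}$, $\{3,4\}$, $\{5,6\}$.

1. For $\{1,2\}$ we get $Y'=\{a,b\}$. The single base $\{a,b,3,4,5,6\}$ serves both elements.
2. For $\{3,4\}$ we get $Y'=\{b\}$. The group is split, and the bases $V-3+b$ and $V-4+b$ are recorded.
3. The group $\{5,6\}$ is split as well. The base $V-5+b$ is recorded, while for $\{6\}$ we get $Y'=\emptyset$.

So $6$ is a coloop, and $x$ is not a local optimistic solution. After setting $x_6=0$ we obtain one, and the four recorded bases certify it.

## 5 Lower bounds

### 5.1 Basic concepts

The lower bounds hold for randomized algorithms. We say that an algorithm *needs $Q$ queries* on a class of instances if it makes at least $Q$ queries in some run, provided that on every instance of the class its output is correct with probability at least $1/2$.

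Let $E=V\cup\{q_1,\dots,q_k\}$ with $|V|=s\ge1$. For a *colouring* $\sigma:V\to\{1,\dots,k\}$ let $\mathcal M_\sigma$ be the matroid whose circuits are the disjoint sets
$$\sigma^{-1}(y)+q_y,\qquad y=1,\dots,k .$$
This is the graphic matroid of $k$ disjoint cycles, with loops allowed. The set $V$ is a base. For $S\subseteq V$ and $Y\subseteq\{1,\dots,k\}$ we have
$$(V\setminus S)\cup\{q_y:y\in Y\}\ \text{ is independent}\iff Y\subseteq\sigma(S). \tag{1}$$

First we show that no test which computes $\bar x^I$ can match Theorem 4.

**Theorem 5** *Computing $\bar x^I$ for a given base $I$ takes $(1+o(1))\,n\log n$ queries in the worst case.*

*Proof* For $q\notin I$ and $S\subseteq I$, one query shows whether $(e,q)\in A(I)$ for some $e\in S$, and at most $\lceil\log n\rceil$ more find such an $e$ (Chakrabarty et al. 2019, Lemma 11). Start with $S=I$ and scan the elements $q\notin I$ by decreasing $w^F_q$. For each $q$, remove such elements $e$ from $S$ as long as there are any. The element $q$ that removes $e$ determines $\bar x^I_e$, and $\bar x^I_e=0$ if $e$ is never removed. This takes at most $n+n\lceil\log n\rceil$ queries.

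For the lower bound take $\mathcal M_\sigma$ with $w^F=1$ on $V$ and $w^F_{q_y}=1+y$. Then $\bar x^V_e=\sigma(e)$ for $e\in V$. For fixed random bits, an algorithm with $Q$ queries has at most $2^Q$ outputs, each correct for at most one of the $k^s$ colourings. Hence $Q\ge s\log k-1$. Choose $k=\lfloor n/\log n\rfloor$. □

From now on the data are
$$w^F=1\text{ on }V,\qquad w^F_{q_y}=2,\qquad w^L=x=\chi_V,\qquad c=\mathbf 1 .$$
Then $\mathcal M(x)=\mathcal M_\sigma$ has no coloop, and $B=T=V$. By Theorem 2, the point $x$ is a local optimistic solution for every $\sigma$. We call these the *cycle instances*.

Define the *weight* of a colouring by
$$\omega(\sigma)=\prod_{e\in V}\frac1{\sigma(e)},$$
and the weight of a set of colourings as the sum of their weights. Let $H_k=1+\frac12+\dots+\frac1k$.

**Lemma 4** *Suppose that each possible output of an algorithm is correct only on a set of colourings of weight at most $Z^s$. Then the algorithm needs $s\log(H_k/Z)-1$ queries on the cycle instances.*

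*Proof* Colour the elements independently, choosing $y$ with probability $1/(yH_k)$. Then $\sigma$ has probability $\omega(\sigma)/H_k^s$. For fixed random bits, an algorithm with at most $Q$ queries has at most $2^Q$ outputs. Its success probability is therefore at most $2^Q(Z/H_k)^s$. □

### 5.2 Strongly certifying tests

**Theorem 6** *Every strongly certifying test needs $s\log H_k-1$ queries on the cycle instances.*

*Proof* Fix an output that is correct for some colouring. Write its $s$ bases as $(V\setminus S_i)\cup\{q_y:y\in Y_i\}$. Then $|S_i|=|Y_i|$, and the sets $S_i$ cover $V$. By (1), the output is correct for $\sigma$ only if $\sigma$ maps each $S_i$ bijectively onto $Y_i$.

The sets $S_i'=S_i\setminus(S_1\cup\dots\cup S_{i-1})$ partition $V$. Once $\sigma$ is fixed on the earlier sets, it must map $S_i'$ bijectively onto a determined set $Y_i'$ of positive integers. These bijections have total weight
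$$|Y_i'|!\Big/\prod_{y\in Y_i'}y\ \le\ 1 .$$
Multiplying over $i$, we see that Lemma 4 applies with $Z=1$. □

The proof applies equally to any algorithm that finds bases with empty intersection in a matroid without coloops. Taking $k=\lfloor\sqrt n\rfloor$ shows that, for this task, Corollary 1 is optimal up to $\mathcal O(n)$.

### 5.3 Certifying tests

A general witness says much less about $\sigma$ than a base does. For a witness $W_e$ of $e\in V$ put
$$N_e=V\setminus(W_e+e),\qquad Y_e=\{y:q_y\in W_e\}.$$
By (1) we have $Y_e\subseteq\sigma(N_e+e)$ and $Y_e\not\subseteq\sigma(N_e)$, that is,
$$Y_e\setminus\sigma(N_e)=\{\sigma(e)\}. \tag{2}$$

**Definition 3** A *rule* on a finite set $V$ is a family $(N_e,Y_e)_{e\in V}$, where $N_e\subseteq V-e$ and $Y_e$ is a set of positive integers. A colouring of $V$ by positive integers *obeys* the rule if (2) holds for all $e\in V$.

This is a directed list version of the frozen colourings studied by Bonamy et al. (2021). Here the degrees and the lists are arbitrary, and we need a weighted count.

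For real $\ell>0$ let $Z(\ell)$ be the least number $Z\ge1$ with the following property: for every rule on a set $V$ and every real $a\ge1$, the obeying colourings with values in $[a,a\exp\ell]$ have weight at most $Z^{|V|}$. Write $h(J)=\sum_{y\in J}1/y$. The integers in such an interval satisfy $h(J)\le1+\ell$, so trivially $Z(\ell)\le1+\ell$. We will reduce this bound to a power of $\ln\ell$. The first step is to note that rules can be split.

**Lemma 5** *Let $\sigma$ obey a rule, and let $V=V_0\cup V_1\cup V_2$ be a partition. Suppose that $\sigma(V_1)\subseteq J_1$ and $\sigma(V_2)\subseteq J_2$, where $J_1\cap J_2=\emptyset$. Then for $i=1,2$ the restriction of $\sigma$ to $V_i$ obeys the rule*
$$\bigl(N_e\cap V_i,\ (Y_e\cap J_i)\setminus\sigma(N_e\cap V_0)\bigr)_{e\in V_i}.$$

*Proof* Intersect both sides of (2) with $J_i$. □

**Lemma 6** *There are constants $\ell_0\ge 2$ and $\alpha$ such that for all $\ell\ge\ell_0$,*
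$$Z(\ell)\le\exp\bigl(\alpha(\ln\ell)^{-2}\bigr)\Bigl(Z(2\ell/3)+\alpha(\ln\ell)^7\Bigr).$$

*Proof* Fix a rule on $V$ with $|V|=s\ge1$, and let $J$ be the set of integers in $[a,a\exp\ell]$. We may assume $J\ne\emptyset$. Put
$$\lambda=1+\ell,\qquad \eta=(\ln\ell)^{-3},\qquad \mu=2\eta^{-2}\ln(2\lambda),\qquad \beta=4\eta,\qquad \kappa=(3\lambda/\beta)^{\beta}.$$
Choose $\ell_0$ so large that $1/\lambda\le\beta\le1$ and $\eta\ell-2\ln\lambda\ge\eta\lambda/2$. We will use twice that
$$\sum_{i\le\beta s}\binom si\lambda^i\le(\lambda/\beta)^{\beta s}\sum_{i}\binom si\beta^i\le\kappa^s. \tag{3}$$

The plan is to predict most colours well enough to split $J$ into two shorter intervals.

*Step 1: Containers.* Let $G$ be the graph on $V$ in which $e$ and $f$ are adjacent if $f\in N_e$ or $e\in N_f$. By (2), each colour class of an obeying colouring $\sigma$ is a stable set of $G$. Fix an order of $V$.

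For each $y\in J$ put $D_y=\lambda^2y$ and run the following procedure of Kleitman and Winston (1982). Start with $C=V$ and $P_y=\emptyset$. As long as some vertex has a closed neighbourhood of more than $D_y$ vertices in $G[C]$, take the first such vertex $v$.

- If $\sigma(v)=y$, add $v$ to $P_y$ and delete its closed neighbourhood from $C$.
- Otherwise delete only $v$ from $C$.

Let $C_y$ be the final set $C$. Then $\sigma^{-1}(y)\subseteq P_y\cup C_y$ and $|P_y|\le s/D_y$. All closed neighbourhoods in $G[C_y]$ have at most $D_y$ vertices. Moreover, $P_y$ determines $C_y$, since the procedure can be replayed with the question "$v\in P_y$?" in place of "$\sigma(v)=y$?".

Put $P=\bigcup_yP_y$, so that $|P|\le s\,h(J)/\lambda^2\le\beta s$. We call $P$ together with the restriction of $\sigma$ to $P$ the *fingerprint* of $\sigma$. It determines all sets $C_y$. By (3), the fingerprints, viewed as colourings of their sets $P$, have total weight at most $\kappa^s$.

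Now fix a fingerprint that occurs, and let $\Sigma$ be the set of obeying colourings with this fingerprint. Put $V'=V\setminus P$ and $\omega'(\sigma)=\prod_{e\in V'}1/\sigma(e)$. Replace each $C_y$ by $C_y\cap V'$. Then $e\in C_{\sigma(e)}$ for all $e\in V'$ and $\sigma\in\Sigma$.

*Step 2: A container rarely holds much larger colours.* For $y\in J$ define
$$g_y(\sigma)=\sum_{e\in C_y}\max\{0,\ \ln(\sigma(e)/D_y)\}.$$
We claim that
$$\sum_{\sigma\in\Sigma}\omega'(\sigma)\exp g_y(\sigma)\le(2\lambda)^s. \tag{4}$$

We expose the colours one at a time, as in the coding argument of Paturi et al. (1999): first on $V'\setminus C_y$, then on $C_y$. An element $e\notin C_y$ contributes the factor $1/\sigma(e)$, whose sum over all colours is at most $\lambda$.

When an element $e\in C_y$ is reached, at most $D_y-1$ elements of $N_e$ are still unexposed. By (2), if the exposed colours extend to a member of $\Sigma$, then at most $D_y$ colours of $Y_e$ are missing from the exposed part of $N_e$, and $\sigma(e)$ is one of them. The element $e$ contributes the factor $\max\{1/\sigma(e),1/D_y\}$. Its sum over these colours is at most $\lambda+1\le2\lambda$. This proves (4).

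Put $g=\sum_{y\in J}g_y/(\lambda y)$. Since $g_y\ge0$ and $h(J)\le\lambda$, convexity gives
$$\exp g\le\sum_{y\in J}\frac{\exp g_y}{y\,h(J)} .$$
So (4) holds with $g$ in place of $g_y$. Hence the colourings in $\Sigma$ with $g(\sigma)>s\ln(2\lambda)$ have total $\omega'$-weight at most $1$. We call the other members of $\Sigma$ *regular*.

*Step 3: Predicting the colours.* For $e\in V'$ let $\Gamma_e=\{y\in J:e\in C_y\}$. This set contains $\sigma(e)$ for all $\sigma\in\Sigma$. Let $t_e$ be the least element of $\Gamma_e$ with $h(\Gamma_e\cap[1,t_e])\ge\mu$. If there is none, let $t_e=\max\Gamma_e$. In both cases the set $\Gamma_e^0=\Gamma_e\cap[1,t_e]$ satisfies $h(\Gamma^0_e)\le\mu+1$.

Call $e$ *far* for $\sigma$ if $\sigma(e)>t_e\exp(\eta\ell)$. In this case $t_e\ne\max\Gamma_e$, so $h(\Gamma_e^0)\ge\mu$. Furthermore, for all $y\in\Gamma_e^0$,
$$\ln(\sigma(e)/D_y)\ge\eta\ell-2\ln\lambda\ge\eta\lambda/2 .$$
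Thus a far element contributes at least $\mu\eta/2=\ln(2\lambda)/\eta$ to $g(\sigma)$. It follows that a regular colouring has at most $\eta s$ far elements.

*Step 4: Splitting the interval.* Let $\theta=a\exp\tau$ with $\tau\in[\ell/3,2\ell/3]$. Call $e\in V'$ *cut* if $t_e\le\theta\le t_e\exp(\eta\ell)$. For uniformly random $\tau$, each element is cut with probability at most $3\eta$. So we can fix $\theta$, depending only on the fingerprint, such that at most $3\eta s$ elements are cut.

Put $J_1=\{y\in J:y\le\theta\}$ and $J_2=J\setminus J_1$. Each of these sets lies in an interval $[a',a'\exp(2\ell/3)]$ with $a'\ge1$.

For a regular colouring $\sigma$ we partition $V'$ as follows.

- $X$ consists of the elements that are far or cut. Thus $|X|\le\beta s$.
- $U$ consists of the other elements with $\sigma(e)\le t_e$. Their colours lie in $\Gamma_e^0$.
- The remaining elements satisfy $t_e<\sigma(e)\le t_e\exp(\eta\ell)$ and are not cut. Those with $t_e<\theta$ form $V_1$, and the others form $V_2$. Then $\sigma(V_i)\subseteq J_i$.

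The sets $X$ and $U$ determine $V_1$ and $V_2$. Fix them, together with the colours on $X\cup U$. By Lemma 5 with $V_0=P\cup X\cup U$, the possible colourings of $V_1\cup V_2$ have weight at most $Z'^{\,|V_1|+|V_2|}$, where $Z'=Z(2\ell/3)$.

The colourings of $X$ have weight at most $\lambda^{|X|}$, and those of $U$ at most $(\mu+1)^{|U|}$. We sum over $U$ by the binomial theorem and over $X$ by (3). This shows that the regular colourings have $\omega'$-weight at most $\kappa^s(\mu+1+Z')^s$.

Finally we add the colourings that are not regular and sum over the fingerprints. The total weight is at most
$$\kappa^s\bigl(1+\kappa^s(\mu+1+Z')^s\bigr)\le\bigl(\kappa^2(Z'+\mu+2)\bigr)^s .$$
Since $\ln\kappa=\mathcal O((\ln\ell)^{-2})$ and $\mu=\mathcal O((\ln\ell)^7)$, the lemma follows. □

**Theorem 7** *There is a constant $\alpha'$ such that, for all $s\ge1$ and $k\ge16$, every certifying test needs*
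$$s\,(\log\log k-8\log\log\log k-\alpha')$$
*queries on the cycle instances.*

*Proof* Iterate Lemma 6 until the argument of $Z$ falls below $\ell_0$, where $Z\le1+\ell_0$. This takes $\mathcal O(\ln\ell)$ steps. The logarithms of the arguments form an arithmetic progression with difference $\ln(3/2)$ and are at least $\ln\ell_0$. Hence the product of the exponential factors is bounded by a constant, and
$$Z(\ell)=\mathcal O\bigl((\ln\ell)^8\bigr)\qquad\text{for }\ell\ge2 .$$

A fixed family of witnesses defines a rule, and every colouring for which the family is correct obeys this rule. All colours lie in $[1,k]$. So Lemma 4 applies with $Z=Z(\ln k)$, and $H_k\ge\ln k$ gives the bound. □

We combine Theorems 4, 6 and 7 with $k=\lfloor\sqrt n\rfloor$ and $s=n-k$.

**Corollary 2** *Let $Q(n)$ and $Q^*(n)$ be the least worst-case numbers of queries of a certifying and of a strongly certifying test on $n$ elements. Then*
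$$n\log\log n-\mathcal O(n\log\log\log n)\le Q(n)\le n\log\log n+8n,$$
$$n\log\log n-\mathcal O(n)\le Q^*(n)\le n\log\log n+8n .$$
*The upper bounds are attained deterministically for all matroids. The lower bounds hold for randomized tests, already for graphic matroids given by an independence oracle.*

## 6 Conclusions

Certifying a local optimistic solution of the bilevel matroid problem takes $(1+o(1))\,n\log\log n$ independence queries, while computing the least point of a region of stability takes $(1+o(1))\,n\log n$. The saving comes from showing that each raised element can be replaced without finding out what replaces it.

The lower bounds use the fact that witnesses are returned. A test that only answers yes or no might combine many dependent sets without ever identifying a witness. For such tests we have the upper bound of Theorem 4, but we have not proved a superlinear lower bound. By Theorem 2, the remaining question is whether $\mathcal O(n)$ independence queries suffice to decide if a given set of elements contains a coloop.
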